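\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\| #1\|}
\newcommand{\minimize}{\operatornamewithlimits{minimize}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\setZ}{\mathbb{Z}}
\newcommand{\spX}{\mathcal{X}}
\newcommand{\pix}{\mathcal{I}}
\newcommand{\edg}{\mathcal{E}}
\newcommand{\cls}{\mathcal{M}}
\newcommand{\Mc}{\mathcal{M}_{\mathrm{curve}}}
\newcommand{\Mr}{\mathcal{M}_{\mathrm{rect}}}
\newcommand{\simp}{\mathcal{P}}
\newcommand{\opL}{\mathfrak{L}}
\newcommand{\opC}{\mathfrak{C}}
\newcommand{\xstar}{x^\star}
\newcommand{\xo}{x^\circ}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Lifted cLiGME Model and Its Oracle Property\\
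for Piecewise Constant Image Restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the restoration of piecewise constant images from blurred and noisy
data, the convexly constrained LiGME (cLiGME) model of [Yata, Yamagishi,
Yamada, 2021] was observed numerically to outperform total variation. In
this paper, we prove that a model of this type can match an oracle that
knows every edge. For an $N$-by-$N$ image and noise level $\sigma$, we
construct a convex cLiGME model of polynomial size whose minimizer equals,
with high probability, the least-squares fit on the true partition once
the jumps exceed a constant multiple of $\sigma\sqrt{\log N}$. This order
is optimal. The regions may be curved, thin or joined through bottlenecks,
and the blur may be singular. For images with one-dimensional jump sets,
we determine exactly which finitely supported blurs allow this: those
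whose transfer function does not vanish on a line. For the other blurs,
every estimator needs jumps of order at least $\sigma\sqrt N$. We also
show that no convexity-preserving Moreau enhancement of the anisotropic
total variation has the oracle property in this generality.
\end{abstract}

\section{Introduction}
A basic task in imaging is to estimate a piecewise constant $N$-by-$N$
image $\xstar$ from
\begin{align}\label{eq:lrm}
 y=A\xstar+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2\Id),
\end{align}
where $A$ is a known blur. If the $K$ regions of $\xstar$ were known, we
would fit one constant to each by least squares. When stable, this
\emph{oracle estimator} has squared error of order $\sigma^2K$, however
large the image and however long the boundaries. When the regions are
unknown, a natural substitute is the Potts model
\begin{align}\label{eq:potts}
 \minimize_x\ \tfrac12\norm{y-Ax}^2+\lambda\norm{Dx}_0,
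\end{align}
where $D$ collects the horizontal and vertical differences. Potts
problems are NP-hard in general \cite{BVZ}, and $\norm{Dx}_0$ is usually
replaced by the total variation (TV) $\norm{Dx}_1$ \cite{ROF}.

This replacement is costly. Even without blur and with ideal tuning, the
squared error of TV in the low-noise limit can be of order
$\sigma^2\sqrt N$ for axis-parallel edges and at least of order
$\sigma^2N$ for a diagonal edge \cite{CG}; see also \cite{HR,Zhang}. To
reduce the bias of convex penalties without losing convexity, Abe,
Yamagishi and Yamada \cite{LiGME}, following Selesnick \cite{GMC},
introduced the Linearly involved Generalized Moreau Enhanced (LiGME)
model. Yata, Yamagishi and Yamada \cite{cLiGME} added hard convex
constraints, which gives the cLiGME model
\begin{gather}
 \minimize_{\opC x\in\mathbf C}\ \tfrac12\norm{y-Ax}^2+\mu\Psi_B(\opL x),
 \label{eq:cligme}\\
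 \Psi_B:=\Psi-\min_v\big[\Psi(v)+\tfrac12\norm{B(\cdot-v)}^2\big].\notag
\end{gather}
Here $\Psi$ is a finite coercive convex function, and \eqref{eq:cligme}
is convex under the \emph{overall convexity condition}
\begin{align}\label{eq:occ}
 A^*A-\mu\opL^*B^*B\opL\succeq \mathrm O .
\end{align}
Their deblurring experiment with $(\Psi,\opL)=(\norm{\cdot}_1,D)$ shows
gains from both the enhancement and the constraints. It leaves open how
large such gains can be. In particular, can a tractable convex model
reach the oracle?

The guarantees that we know stop short of this. For TV with blur, there
are results on noiseless reconstruction of axis-aligned images \cite{HW}
and on recovery of shapes up to small deformations under a source
condition \cite{DDP}. For the Potts model, Fan and Guan \cite{FG} showed
that graph-cut approximations attain squared error of order
$\sigma^2\norm{D\xstar}_0\log N$ in denoising. Xu and Fan \cite{XF}
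treated measurements satisfying a restricted isometry condition. These
last bounds grow with the length of the boundaries.

In this paper, we answer the question affirmatively. We apply
\eqref{eq:cligme} to probability vectors over gray levels, one for each
pixel, so that hard constraints become part of the regularization itself.
The resulting model (Problem~\ref{prob:model}) is a second-order cone
program of polynomial size (Proposition~\ref{prop:cligme}). It returns
the oracle estimator at the optimal order of contrast. Without any
contrast assumption, and under arbitrary further convex constraints, it
satisfies an oracle inequality in which only the \emph{weak} edges are
charged (Theorem~\ref{thm:oracle}). The only requirement on the blur,
besides locality, is a stability condition, which
Theorem~\ref{thm:blur} characterizes for convolutions. Finally,
Theorem~\ref{thm:tv} shows that with $(\Psi,\opL)=(\norm{\cdot}_1,D)$, no
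matrix $B$ satisfying \eqref{eq:occ} achieves the same.

Several ingredients are classical. Lifting to gray levels and certifying
a minimizer level by level come from the calibration method \cite{ABD}
and from relaxations of labeling problems \cite{KT,CCP}. Representing
values between the labels exactly is the aim of \cite{Sublabel}. Our
treatment of singular blurs combines a relative of the quadratic envelope
\cite{Carlsson} with IMS-type localization \cite{CFKS}. The proof of
Theorem~\ref{thm:blur} is an uncertainty principle in the spirit of
\cite{DS}, using a mollified curve measure as in \cite{Tomas}. What we
add is the model, its exactness under noise and singular blur, and the
matching impossibility results.

\section{Preliminaries}
Let $N\ge3$, $\pix:=(\setZ/N\setZ)^2$, $n:=N^2$ and $\spX:=\setR^\pix$.
We write $\norm\cdot$ for the Euclidean norm and for the operator norm.
For $U\subset\pix$, $1_U$ is the indicator of $U$, $1_Ux$ is a pointwise
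product, and $x(U):=\sum_{i\in U}x_i$. Let $\mathbf e_1,\mathbf e_2$ be
the unit vectors of $\setZ^2$, $(D_cx)_i:=x_{i+\mathbf e_c}-x_i$ and
$D:=(D_1,D_2)$. The set $\edg$ consists of the $2n$ edges
$\{i,i+\mathbf e_c\}$, and we call $i$ the \emph{base} of this edge. A
\emph{window} of side $r\le N$ is a translate of $\{1,\dots,r\}^2$ in
$\pix$.

The \emph{jump set} of $x$ is
$S(x):=\{\{i,i'\}\in\edg\mid x_i\ne x_{i'}\}$. The \emph{regions} of $x$
are the connected components of the graph $(\pix,\edg\setminus S(x))$,
and $K(x)$ is their number. We denote by $W_\delta(x)$ the number of
\emph{weak} edges, namely those with $0<|x_i-x_{i'}|<\delta$. For
$S\subset\edg$, let $\spX_S:=\{x\mid S(x)\subset S\}$, so that
$\dim\spX_{S(x)}=K(x)$. The oracle estimator is the minimizer of
$\norm{y-Ax}$ over $\spX_{S(\xstar)}$.

An \emph{image class} is a nonempty set $\cls\subset\spX$ such that
$x\in\cls$ implies $\spX_{S(x)}\subset\cls$. Besides $\spX$ itself, we
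use two examples.
\begin{enumerate}[(i)]
\item $\Mc(\Lambda)$ consists of the images for which every window of
every side $r$ contains the bases of at most $\Lambda r$ jumps. This says
only that the jump set is one-dimensional. The regions may have any
shape, width and topology.
\item $\Mr(\ell)$ consists of the images for which, in every window of
side $\ell$, the support of $D_1x$ lies in one column and that of $D_2x$
lies in one row. These are the axis-aligned images with separated edges.
\end{enumerate}

\section{Lifted cLiGME model and its oracle property}
\subsection{Lifted cLiGME model}
\begin{assumption}[Local and stable blur]\label{as:blur}
Let $\cls$ be an image class, $w\ge1$ an integer and $\kappa\in(0,1/4]$.
The operator $A:\spX\to\spX$ satisfies $\norm A\le1$, and $A_{ii'}=0$
whenever the cyclic $l_\infty$-distance from $i$ to $i'$ exceeds $w$. For
all $x,x'\in\cls$ and all windows $Q$,
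\begin{align}\label{eq:stable}
 \norm{Az}^2\ge4\kappa\norm z^2,\quad\text{where }z=1_Q(x-x').
\end{align}
Moreover, $N\ge2L$, where $L:=\lceil4w(4w+1)^2/\kappa\rceil$.
\end{assumption}

The operator $A$ may be singular and space-variant. For
$\cls=\Mc(\Lambda)$, every $z$ in \eqref{eq:stable} belongs to
$\Mc(2\Lambda+4)$. Hence \eqref{eq:stable} holds whenever the oracle
estimator itself has covariance at most $\sigma^2/(4\kappa)$ throughout
this larger class.

Our model subtracts a multiple of $\norm x^2$ from the least-squares
term, which a singular blur does not allow directly. We first supply the
missing curvature by a term that vanishes on $\cls$.

\begin{lemma}[Local Moreau envelopes in an indefinite metric]
\label{lem:omega}
Under Assumption~\ref{as:blur}, let $q(z):=\norm{Az}^2-3\kappa\norm z^2$
and
\begin{align*}
 \Omega(x):=-\frac1{2L^2}\sum_Q\min_{v\in\cls}q\big(1_Q(x-v)\big),
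\end{align*}
where $Q$ runs over the $n$ windows of side $L$. Then:
\begin{enumerate}[\upshape(a)]
\item $\Omega=0$ on $\cls$.
\item $\Phi:=\frac12\norm{A\cdot}^2-\kappa\norm\cdot^2+\Omega$ is convex.
It is the sum of a convex quadratic form and of $n$ maxima, each over at
most $L^{2L^2}$ convex quadratic forms in $L^2$ variables.
\item For all $x\in\spX$ and $v\in\cls$,
\[
 \tfrac12\norm{A(x-v)}^2+\Omega(x)\ge\kappa\norm{x-v}^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:model}.\end{proof}

Fix a contrast parameter $\delta\in(0,1]$ and put
\begin{align}\label{eq:param}
 \lambda:=\frac{\kappa\delta^2}{400},\qquad
 \Delta:=\frac1{\lceil40N/\delta\rceil}.
\end{align}
The \emph{labels} are $t_j:=-1+j\Delta$ for $j=0,\dots,3/\Delta$. Let
$\simp$ be the simplex of probability vectors on the labels. For
$\pi\in\simp$, define
\begin{align*}
 V(\pi)&:=\frac12\sum_{j\ne k}\big[(t_j-t_k)^2-\Delta^2\big]\pi_j\pi_k\\
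 &=\sum_jt_j^2\pi_j-\Big(\sum_jt_j\pi_j\Big)^2
   +\frac{\Delta^2}2\big(\norm\pi^2-1\big).
\end{align*}
Each $a\in[-1,2]$ is the mean of exactly one $p[a]\in\simp$ carried by
two consecutive labels, and $V(p[a])=0$. We write
$p[x]:=(p[x_i])_{i\in\pix}$ for images. For $p=(p_{ij})$, let $Tp\in\spX$
be the image $(Tp)_i:=\sum_jt_jp_{ij}$.

\begin{problem}[Lifted cLiGME model]\label{prob:model}
Let $\opC$ be a linear operator on $\spX$ and $\mathbf C$ a closed convex
set with $\opC x\in\mathbf C$ for some $x\in[0,1]^\pix$. Subject to
$p\in\simp^\pix$ and $\opC Tp\in\mathbf C$, minimize
\begin{align}\label{eq:model}
 J(p):={}&\frac12\norm{y-ATp}^2+\Omega(Tp)
          +\frac\kappa2\sum_{i\in\pix}V(p_i)\notag\\
 &+\frac\lambda2\sum_{\{i,i'\}\in\edg}\norm{p_i-p_{i'}}_1 .
\end{align}
The estimate is $\hat x:=T\hat p$, where $\hat p$ is the minimizer.
\end{problem}

\begin{proposition}[Overall convexity and size]\label{prop:cligme}
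The function $J$ is strongly convex on $\simp^\pix$. Up to an additive
constant, Problem~\ref{prob:model} is an instance of \eqref{eq:cligme} in
the variable $p$ that satisfies \eqref{eq:occ}. Apart from the constraint
$\opC Tp\in\mathbf C$, it is a second-order cone program of size
$O(N^3/\delta)$, with a constant depending only on $(w,\kappa)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:model}.\end{proof}

\begin{remark}[Nonsingular blurs]\label{rem:nonsing}
If $4\kappa\Id\preceq A^*A\preceq\Id$, then $\Omega:=0$ has all the
properties of Lemma~\ref{lem:omega} with $\cls=\spX$.
Problem~\ref{prob:model} is then a quadratic program, apart from
$\mathbf C$. In this case Theorem~\ref{thm:oracle} holds for all images,
without locality of $A$ and without the condition $N\ge2L$.
\end{remark}

\subsection{Oracle property}
\begin{theorem}[Oracle inequality and exact oracle property]
\label{thm:oracle}
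Suppose that Assumption~\ref{as:blur} holds and that
\begin{align}\label{eq:contrast}
 \delta\ge120\,\kappa^{-1}\sigma\sqrt{\log(2n)} .
\end{align}
Let $\xstar\in\spX$ be arbitrary, and fix any
$\bar x\in\cls\cap[0,1]^\pix$ with $\opC\bar x\in\mathbf C$. Let $\Pi$ be
the orthogonal projection onto $A\spX_{S(\bar x)}$, so that
$\norm{\Pi\varepsilon}^2/\sigma^2$ is chi-squared with $K(\bar x)$
degrees of freedom. With probability at least $1-n^{-3}$, the following
hold.
\begin{enumerate}[\upshape(a)]
\item The estimate of Problem~\ref{prob:model} satisfies
\begin{align*}
 \norm{\hat x-\xstar}^2\le\frac{14}{\kappa^2}\norm{\bar x-\xstar}^2
 +\frac{13}\kappa\norm{\Pi\varepsilon}^2+\delta^2W_\delta(\bar x).
\end{align*}
\item If $\bar x=\xstar$, $W_\delta(\xstar)=0$, and the oracle estimator
$\xo$ satisfies $\opC\xo\in\mathbf C$, then
\[
 \hat x=\xo\quad\text{and}\quad S(\hat x)=S(\xstar).
\]
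\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:oracle}.\end{proof}

Take $\bar x=\xstar$ in (a). If all jumps are at least $\delta$, the
squared error is of order $\sigma^2K(\xstar)$ for \emph{any} valid convex
constraints, including the range and background constraints of
\cite{cLiGME}. If nothing is known about the jumps, equality in
\eqref{eq:contrast} gives squared error of order
$\sigma^2(1+\norm{D\xstar}_0\log N)$. This extends the denoising rate of
\cite{FG} to singular blurs.

\begin{remark}[Exact solution of the Potts model]
For $x\in\cls\cap[-1,2]^\pix$, the value $J(p[x])$ is at most the
objective in \eqref{eq:potts}, with equality if all jumps are at least
$2\Delta$. In the situation of (b), $\hat x$ is therefore a global
minimizer of \eqref{eq:potts} over the feasible images in
$\cls\cap[-1,2]^\pix$.
\end{remark}

\begin{remark}[The order of the contrast is optimal]
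The $n$ images $\delta1_{\{i\}}$ belong to $\Mc(4)$ and have distinct
jump sets. The Kullback--Leibler divergence between any two of the
corresponding laws of $y$ is at most $\delta^2/\sigma^2$. By Fano's
inequality, any estimator identifies the jump set with average
probability at most $(\delta^2/\sigma^2+\log2)/\log n$. So the order
$\sigma\sqrt{\log N}$ is necessary. For $\Mr(\ell)$ with fixed $\ell$,
use squares of side $\ell$ in place of pixels.
\end{remark}

\subsection{Which blurs admit the oracle property}
Let $h:\setZ^2\to\setR$ be supported in $[-w,w]^2$ with
$\sum_a|h(a)|\le1$, and let $A$ be the periodic convolution with $h$. Its
transfer function is
$\hat h(\omega):=\sum_ah(a)e^{-\mathrm i\ip a\omega}$ for
$\omega\in\setR^2$.

\begin{theorem}[A dichotomy for convolutions]\label{thm:blur}
Suppose that $\hat h(0)\ne0$.
\begin{enumerate}[\upshape(a)]
\item Suppose that $\hat h$ does not vanish identically on any line.
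Then, for every $\Lambda$, there is $\kappa>0$ such that
Assumption~\ref{as:blur} holds with $\cls=\Mc(\Lambda)$ for all large
$N$.
\item Suppose that $\hat h$ vanishes on a line. Then there is $c>0$ such
that, for all large $N$ and all $\delta\le\min\{1/7,c\sigma\sqrt N\}$, no
estimator identifies $S(\xstar)$ with probability at least $2/3$ for
every $\xstar\in\Mc(8)\cap[0,1]^\pix$ with $W_\delta(\xstar)=0$.
\item In both cases there are $\ell$ and $\kappa>0$ such that
Assumption~\ref{as:blur} holds with $\cls=\Mr(\ell)$ for all large $N$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:blur}.\end{proof}

Thus, for a fixed kernel and images with one-dimensional jump sets,
either the convex model returns the oracle at contrast
$\sigma\sqrt{\log N}$, or no method finds the edges below contrast of
order $\sigma\sqrt N$.

For example, the five-point average has
$5\hat h=1+2\cos\omega_1+2\cos\omega_2$, which vanishes on a whole curve.
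It is positive on both coordinate axes, and every line meets one of them,
so (a) applies. Box blurs and horizontal motion blurs fall under (b), and
(c) still gives the oracle property for them on axis-aligned images.

\section{Comparison with enhanced total variation}
We now return to the model used in the experiments of
\cite{LiGME,cLiGME}. The next theorem allows every admissible $B$. It
includes the anisotropic TV as the case $B=\mathrm O$.

\begin{theorem}[Limit of Moreau enhanced TV]\label{thm:tv}
Let $A=\Id$, $N\ge300$ and $\delta:=\sigma N^{1/4}\le1/2$. Let $\mu>0$
and $B$ satisfy $\mu D^*B^*BD\preceq\Id$, and let
\[
 \tilde x\in\operatorname*{argmin}_{x\in[0,1]^\pix}\
 \tfrac12\norm{y-x}^2+\mu(\norm\cdot_1)_B(Dx).
\]
There is an image $\xstar$ with two regions and values in
$\{1/4,1/4+\delta\}$ such that, with probability at least $1/2$,
\[
 \norm{\tilde x-\xstar}^2\ge\sigma^2\sqrt N/2200 .
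\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:tv}.\end{proof}

For large $N$, Theorem~\ref{thm:oracle} and Remark~\ref{rem:nonsing} give
squared error of order $\sigma^2$ on all such images. The obstruction for
TV is that one number $\mu$ has two tasks. It must be large to hold a
long thin region together, and small to preserve a small region. In
\eqref{eq:model}, splitting a region by a height $\tau$ costs $\lambda$
per edge for every $\tau\ge2\Delta$. The effective weight $\lambda/\tau$
therefore adapts to the scale.

\section{Conclusion}
We constructed a convex cLiGME model that restores piecewise constant
images as accurately as an oracle that knows their edges. The required
contrast is of optimal order, and we characterized the convolutions for
which this is possible on images with one-dimensional jump sets. The
results are theoretical, and we have not optimized the constants. For
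singular blurs, the constant in the size of the model is exponential in
a power of $w/\kappa$. Finding a smaller substitute for $\Omega$ remains
open.

\appendices
\section{Proofs of Lemma~\ref{lem:omega} and
Proposition~\ref{prop:cligme}}\label{app:model}
\begin{proof}[Proof of Lemma~\ref{lem:omega}]
Let $G:=A^*A$, and define a symmetric matrix $\bar G$ by
$\ip z{\bar Gz}=L^{-2}\sum_Q\norm{A1_Qz}^2$. We have $|G_{ii'}|\le1$, and
$G_{ii'}=0$ unless the cyclic distances $d_1,d_2$ between the coordinates
of $i$ and $i'$ are both at most $2w$. Such a pair lies in exactly
$(L-d_1)(L-d_2)$ windows, so $|G_{ii'}-\bar G_{ii'}|\le4w/L$. Each row
has at most $(4w+1)^2$ nonzero entries, and hence
$\norm{G-\bar G}\le\kappa$. It follows that
\begin{align}\label{eq:ims}
 \norm{Az}^2-2\kappa\norm z^2=\frac1{L^2}\sum_Qq(1_Qz)+q_0(z),
\end{align}
where $q_0(z):=\ip z{(G-\bar G+\kappa\Id)z}\ge0$.

By \eqref{eq:stable}, $q(1_Q(x-v))\ge0$ for $x,v\in\cls$, with equality
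at $v=x$. This proves (a).

The set $\{1_Qv\mid v\in\cls\}$ is a union of subspaces, each consisting
of the functions that are constant on the blocks of some partition of
$Q$. There are at most $L^{2L^2}$ partitions. By \eqref{eq:stable}, $q$
is positive definite on each of these subspaces, so the minima in
$\Omega$ are attained. With $q(\cdot,\cdot)$ the bilinear form of $q$,
\begin{multline*}
 q(1_Qx)-\min_{v\in\cls}q(1_Q(x-v))\\
 =\max_{v\in\cls}\big[2q(1_Qx,1_Qv)-q(1_Qv)\big].
\end{multline*}
The maximum over one subspace is a convex quadratic form in $1_Qx$.
Together with \eqref{eq:ims}, this proves (b).

For $v\in\cls$ we have
$\Omega(x)\ge-\frac1{2L^2}\sum_Qq(1_Q(x-v))$. Applying \eqref{eq:ims}
with $z=x-v$ proves (c).
\end{proof}

The proof uses $\cls$ only through the lists of its restrictions to
windows. For $\Mc$ and $\Mr$, one may instead list all images supported
in $Q$ whose jumps inside $Q$ obey the defining rule. These lists do not
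depend on $N$, and the proof in Appendix~\ref{app:blur} applies to their
differences unchanged.

\begin{proof}[Proof of Proposition~\ref{prop:cligme}]
The function
\begin{align*}
 F(p):={}&\Phi(Tp)+\frac\kappa2\norm{Tp}^2
 +\frac\lambda2\sum_{\{i,i'\}\in\edg}\norm{p_i-p_{i'}}_1\\
 &+\frac\kappa2\sum_{i,j}\Big(t_j^2p_{ij}+\frac{\Delta^2}2p_{ij}^2\Big)
\end{align*}
is finite and strongly convex on the whole space. On $\simp^\pix$, $J(p)$
equals $F(p)-\ip y{ATp}$ plus a constant. This gives the strong
convexity. The size follows from Lemma~\ref{lem:omega}(b), since there
are $O(N/\delta)$ labels.

In \eqref{eq:cligme}, take the observation operator $AT$, and put
$B:=AT$, $\opL:=\Id$, $\mu:=1$ and $\Psi:=F+\alpha\norm\cdot_1$. Then
\eqref{eq:occ} holds. Since $\simp^\pix$ is bounded, a large $\alpha$
ensures $B^*Bp\in\partial\Psi(0)$ for all $p\in\simp^\pix$. For such $p$
the minimum defining $\Psi_B(p)$ is attained at $v=0$. Hence
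$\Psi_B(p)=F(p)+\alpha n-F(0)-\frac12\norm{ATp}^2$, as required.
\end{proof}

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}
Put $\psi(\tau):=\frac34\tau^2$ if $|\tau|\ge2\Delta$, and
$\psi(\tau):=0$ otherwise.

\begin{lemma}\label{lem:label}
If $a\in[-1,2]$ and $\pi\in\simp$ has mean $m$, then
\[
 V(\pi)+(m-a)^2\ge\sum_j\pi_j\psi(t_j-a).
\]
\end{lemma}
\begin{proof}
Write $a=t_k+\theta\Delta$, where $p[a]$ has weights $1-\theta$ at $t_k$
and $\theta$ at $t_{k+1}$. The left-hand side equals
$\sum_j\pi_j(t_j-a)^2+\frac{\Delta^2}2(\norm\pi^2-1)$. Since
$\norm\pi^2\ge2\ip\pi{p[a]}-\norm{p[a]}^2$, it is at least
$\sum_j\pi_j\gamma_j$, where
\[
 \gamma_j:=(t_j-a)^2+\Delta^2\big(p[a]_j-1+\theta-\theta^2\big).
\]
Direct substitution gives $\gamma_k=\gamma_{k+1}=0$. For every other $j$
we have $|t_j-a|\ge\Delta$, and so
$\gamma_j\ge(t_j-a)^2-\Delta^2\ge\psi(t_j-a)$.
\end{proof}

Let $S:=S(\bar x)$, $W:=W_\delta(\bar x)$ and $b:=A(\xstar-\bar x)$.
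Regions are those of $\bar x$. By \eqref{eq:stable} with $Q=\pix$, there
is a unique $\xo\in\spX_S$ with $A(\xo-\bar x)=\Pi\varepsilon$, and
\begin{align}\label{eq:oracleerr}
 \norm{\xo-\bar x}^2\le\norm{\Pi\varepsilon}^2/(4\kappa).
\end{align}
When $\bar x=\xstar$, this $\xo$ is the oracle estimator. Put
$\rho:=\varepsilon-\Pi\varepsilon$ and $\xi:=A^*\rho$. Then
$y-A\xo=\rho+b$, and $\xi(R)=0$ for every region $R$. For $U\subset R$,
let $\partial U$ be the set of edges between $U$ and $R\setminus U$.

\emph{Step 1: the noise.} Let $\beta:=\kappa\delta/40$. We claim that,
with probability at least $1-n^{-3}$, we have
\begin{align}\label{eq:event}
 \norm{\xo-\bar x}_\infty\le\frac\delta4,\qquad
 |\xi(U)|\le\beta\sqrt{|U|\,|\partial U|}
\end{align}
for every subset $U$ of every region.

If $\partial U$ is empty, then $U$ is empty or a region, and $\xi(U)=0$.
Otherwise $\partial U$ determines $R$ and, as $R$ is connected, the pair
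$\{U,R\setminus U\}$. So at most $2(2n)^k$ sets $U$ have
$|\partial U|=k\ge1$. Each $\xi(U)=\ip{A1_U}\rho$ is centered Gaussian
with variance at most $\sigma^2|U|$, and
$\beta\ge3\sigma\sqrt{\log(2n)}$ by \eqref{eq:contrast}. The second
inequality in \eqref{eq:event} therefore fails with probability at most
\[
 \sum_{k\ge1}4(2n)^k(2n)^{-9k/2}\le5(2n)^{-3}.
\]
By \eqref{eq:oracleerr}, the linear map $\varepsilon\mapsto\xo-\bar x$
has norm at most $(4\kappa)^{-1/2}$. So the first inequality fails with
probability at most $2n\exp(-\kappa\delta^2/(8\sigma^2))\le(2n)^{-3}$.
This proves the claim.

From now on we assume \eqref{eq:event}. In particular,
$\xo\in\cls\cap[-1,2]^\pix$.

\emph{Step 2: splitting the objective.} Let $p\in\simp^\pix$, and put
$z:=Tp-\xo$ and $H_i:=\sum_jp_{ij}\psi(t_j-\xo_i)$. We expand
\begin{align*}
 \tfrac12\norm{y-ATp}^2={}&\tfrac12\norm{\rho+b}^2-\ip b{Az}\\
 &-\ip\xi z+\tfrac12\norm{Az}^2 .
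\end{align*}
Lemma~\ref{lem:omega}(c) gives
$\frac12\norm{Az}^2+\Omega(Tp)\ge\kappa\norm z^2$, and
Lemma~\ref{lem:label} gives $V(p_i)+z_i^2\ge H_i$. Hence
\begin{align*}
 J(p)\ge\tfrac12\norm{\rho+b}^2-\ip b{Az}+\tfrac\kappa2\norm z^2
 +\Sigma_1+\Sigma_2,
\end{align*}
where
\begin{align*}
 \Sigma_1&:=\frac\kappa4\sum_iH_i
   +\frac\lambda2\sum_{\{i,i'\}\in S}\norm{p_i-p_{i'}}_1,\\
 \Sigma_2&:=\frac\kappa4\sum_iH_i-\ip\xi z
   +\frac\lambda2\sum_{\{i,i'\}\in\edg\setminus S}\norm{p_i-p_{i'}}_1 .
\end{align*}

\emph{Step 3: edges between regions.} Suppose that $\{i,i'\}\in S$ is not
weak. Then $|\xo_i-\xo_{i'}|\ge\delta/2$. Every label is thus at distance
at least $\delta/4\ge2\Delta$ from $\xo_i$ or from $\xo_{i'}$, and
$\psi(\delta/4)=3\delta^2/64$. Consequently,
\begin{align*}
 \tfrac12\norm{p_i-p_{i'}}_1&=1-\sum_j\min\{p_{ij},p_{i'j}\}\\
 &\ge1-\frac{64}{3\delta^2}(H_i+H_{i'}).
\end{align*}
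Each pixel meets four edges, and $256\lambda/(3\delta^2)\le\kappa/4$ by
\eqref{eq:param}. Summing over these edges and discarding the weak ones,
we obtain $\Sigma_1\ge\lambda(|S|-W)$.

\emph{Step 4: edges inside regions.} Since
$z_i=\sum_jp_{ij}(t_j-\xo_i)$, the quantity $\Sigma_2$ is a sum over
regions $R$ and labels $j$. Fix $(R,j)$. Let $\tau:=t_j-\xo_i$, which is
the same for all $i\in R$, and let $U_s:=\{i\in R\mid p_{ij}>s\}$. By the
layer-cake formula, the contribution of $(R,j)$ is
\[
 \int_0^1\Big[\frac\kappa4\psi(\tau)|U_s|-\tau\xi(U_s)
 +\frac\lambda2|\partial U_s|\Big]ds .
\]
We show that the integrand is nonnegative for every $U\subset R$. If
$|\tau|\ge2\Delta$, then $\sqrt{3\kappa\lambda/8}\ge\beta$ and
\eqref{eq:event} give
\[
 \frac{3\kappa}{16}\tau^2|U|+\frac\lambda2|\partial U|
 \ge\beta|\tau|\sqrt{|U|\,|\partial U|}\ge\tau\xi(U).
\]
If $|\tau|<2\Delta$, then $|U|\le N^2$ and \eqref{eq:param} give
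\[
 \tau\xi(U)\le2\Delta\beta N|\partial U|\le\frac\lambda2|\partial U| .
\]
Hence $\Sigma_2\ge0$. We have proved that, for all $p\in\simp^\pix$,
\begin{align}\label{eq:growth}
 J(p)\ge\tfrac12\norm{\rho+b}^2-\ip b{Az}+\tfrac\kappa2\norm z^2
 +\lambda(|S|-W).
\end{align}

\emph{Step 5: conclusion.} The point $p[\bar x]$ is feasible. By
Lemma~\ref{lem:omega}(a) and $\rho\perp\Pi\varepsilon$,
\begin{align*}
 J(\hat p)&\le J(p[\bar x])\le\tfrac12\norm{\varepsilon+b}^2+\lambda|S|\\
 &\le\tfrac12\norm{\rho+b}^2+\norm{\Pi\varepsilon}^2
   +\tfrac12\norm b^2+\lambda|S| .
\end{align*}
We combine this with \eqref{eq:growth} at $p=\hat p$ and with
$\ip b{Az}\le\norm b^2/\kappa+\kappa\norm z^2/4$. The result is
\[
 \frac\kappa4\norm{\hat x-\xo}^2\le\norm{\Pi\varepsilon}^2
 +\Big(\frac12+\frac1\kappa\Big)\norm b^2+\lambda W .
\]
Part (a) now follows from \eqref{eq:oracleerr}, from
$\norm b\le\norm{\bar x-\xstar}$ and $\kappa\le1/4$, and from
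\[
 \norm{\hat x-\xstar}^2\le3\big(\norm{\hat x-\xo}^2+\norm{\xo-\bar x}^2
 +\norm{\bar x-\xstar}^2\big).
\]

In (b) we have $b=0$ and $W=0$, and $p[\xo]$ is feasible. Therefore
$J(\hat p)\le J(p[\xo])\le\frac12\norm\rho^2+\lambda|S|$, and
\eqref{eq:growth} forces $\hat x=\xo$. Finally, $S(\xo)=S$ by the first
inequality in \eqref{eq:event}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:blur}}\label{app:blur}
Let $Z$ be the zero set of $\hat h$ in the torus
$(\setR/2\pi\setZ)^2$, and put
$d_c(\omega):=|1-e^{\mathrm i\omega_c}|^2$. Let $z=1_Q(x-x')$ be as in
\eqref{eq:stable}, normalized by $\norm z=1$. Let $\hat z$ be its unitary
discrete Fourier transform, and put
$\mathsf m(O):=\sum_{\omega\in O}|\hat z(\omega)|^2$, where the sum is
over the discrete frequencies in $O$.

For (a) and (c), it suffices to find an open set $O\supset Z$,
independent of $z$ and of large $N$, with $\mathsf m(O)\le1/2$. Indeed,
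we then have
$\norm{Az}^2\ge\frac12\min_{\omega\notin O}|\hat h(\omega)|^2>0$.

We use the following Schur test. Let
$f(\omega)=\sum_{|a|_\infty<M}f_ae^{\mathrm i\ip a\omega}$ be real-valued
with $2M\le N$, and let $g\in\spX$. From
$2|g_ig_{i+a}|\le g_i^2+g_{i+a}^2$ and $|f_a|=|f_{-a}|$, we get
\begin{align}\label{eq:schur}
 \sum_\omega f(\omega)|\hat g(\omega)|^2
 \le\norm g^2\max_i\sum_{a:\,g_{i+a}\ne0}|f_a| .
\end{align}

\begin{lemma}[An uncertainty principle]\label{lem:up}
Let $Y\subset Z$ be the union of a finite set $Y_0$ and of the closures
of finitely many real-analytic arcs of finite length, none of them
straight. Let $\Lambda'>0$. There are an integer $M$ and an open set
$O_1\supset Y$ with the following property. If $N\ge2M$, and each of
$D_1z$, $D_2z$ has at most $2\Lambda'M$ nonzero entries in every window
of side $2M$, then $\mathsf m(O_1)\le1/4$.
\end{lemma}
\begin{proof}
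Let $\nu$ be the arc length measure on the arcs. The curvature of each
arc vanishes only on a discrete set. Hence $\nu$ is, up to an arbitrarily
small mass, a finite sum of smooth measures on arcs of nonzero curvature.
The Fourier transform of such a measure is $O(|a|^{-1/2})$
\cite[Ch.~VIII]{Stein}. It follows that $\hat\nu(a)\to0$ as
$|a|\to\infty$.

The Fej\'er kernel
\[
 \mathcal F(\omega):=\Big|M^{-2}\sum_{a\in\{1,\dots,M\}^2}
 e^{\mathrm i\ip a\omega}\Big|^2
\]
has coefficients of modulus at most $M^{-2}$, supported in
$|a|_\infty<M$. Also $\mathcal F\ge\cos^4(1/2)>1/2$ on
$|\omega|_\infty\le1/M$. Define
\[
 f(\omega):=\sum_{\omega'\in Y_0}\mathcal F(\omega-\omega')
 +M\int\mathcal F(\omega-\omega')\,d\nu(\omega'),
\]
and let $O_1$ be the open $1/(2M)$-neighborhood of $Y$. For large $M$,
a disc of radius $1/(2M)$ centered on the closure of an arc has
$\nu$-measure at least $1/(2M)$. Hence $f\ge1/4$ on $O_1$, and $f\ge0$
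everywhere.

We have $|f_a|\le M^{-2}|Y_0|+M^{-1}|\hat\nu(a)|$. For $g=D_cz$ and any
positive integer $a_0$, the maximum in \eqref{eq:schur} is therefore at
most
\[
 \epsilon:=\frac{2\Lambda'|Y_0|+(2a_0+1)^2\nu(Y)}M
 +2\Lambda'\sup_{|a|_\infty>a_0}|\hat\nu(a)| .
\]
Since $0\notin Z$, there is $c_1>0$ with $d_1+d_2\ge c_1$ on $O_1$ for
all large $M$. Thus
\[
 \frac{c_1}4\mathsf m(O_1)\le\sum_{c=1,2}\sum_\omega f|\widehat{D_cz}|^2
 \le\epsilon\norm{Dz}^2\le8\epsilon .
\]
Choosing first $a_0$ and then $M$ large makes $\epsilon\le c_1/128$.
\end{proof}

\emph{Proof of (a).} In the coordinates $(\cos\omega_c,\sin\omega_c)$,
the set $Z$ is compact, real algebraic and of dimension at most one. It
is thus a finite union of points and real-analytic arcs
\cite[Ch.~2]{BCR}. The arcs have finite length, as bounded semialgebraic
curves do. If an arc were straight, $\hat h$ would vanish on a whole line
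by analyticity. For $x,x'\in\Mc(\Lambda)$, each $D_cz$ has at most
$(2\Lambda+2)r$ nonzero entries in a window of side $r$; the term $2r$
accounts for the boundary of $Q$. Apply Lemma~\ref{lem:up} with $Y=Z$ and
$\Lambda'=2\Lambda+2$.

\emph{Proof of (c).} For $x,x'\in\Mr(\ell)$ and any window of side at
most $\ell$, the support of $D_1z$ in that window lies in four columns,
and that of $D_2z$ lies in four rows. The set $Y:=Z\cap\{d_1d_2=0\}$ is
finite, because $\hat h$ restricted to either axis is a nonzero
trigonometric polynomial. Lemma~\ref{lem:up} with $\Lambda'=4$ gives $M$
and $O_1\supset Y$ such that $\mathsf m(O_1)\le1/4$ whenever $\ell\ge2M$.

The set $Z':=Z\setminus O_1$ is compact and Lebesgue null, and
$d_1d_2\ge c_2$ on it for some $c_2>0$. Take a continuous nonnegative
function that equals $2/c_2$ on $Z'$ and has mean at most $2^{-10}$. A
Fej\'er mean $f$ of this function, of sufficiently high order $M'$,
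satisfies $f\ge0$ and $|f_a|\le2^{-10}$, and the open set
$O_2:=\{fd_1d_2>1\}$ contains $Z'$.

If $\ell\ge2M'$, then $g:=D_1D_2z$ has at most $16$ nonzero entries in a
window of side $2M'-1$. Indeed, each must lie in one of four columns and
in one of four rows. Also $\norm g^2\le16$. By \eqref{eq:schur},
\[
 \mathsf m(O_2)\le\sum_\omega f|\hat g|^2\le16\cdot16\cdot2^{-10}
 =\tfrac14 .
\]
We take $\ell:=2\max\{M,M'\}$ and $O:=O_1\cup O_2$.

\emph{Proof of (b).} A line of irrational slope is dense in the torus, so
$\hat h$ cannot vanish on it. Our line is therefore
$\{\omega\mid\ip v\omega=\theta\}$ for some primitive $v\in\setZ^2$.
Complete $v$ to a basis $(v,v')$ of $\setZ^2$, and expand $\hat h$ along
the line in powers of $e^{-\mathrm i\ip{v'}\omega}$. All coefficients
vanish, which gives
\begin{align}\label{eq:coset}
 (\forall a\in\setZ^2)\quad\sum_{t\in\setZ}h(a-tv)\cos(\theta t)=0 .
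\end{align}
Let $M:=\lfloor N/(4|v|_\infty)\rfloor$ and
\[
 z:=\sum_{|t|<M}\Big(1-\frac{|t|}M\Big)\cos(\theta t)\,1_{\{tv\}} .
\]
For fixed $a$, the nonzero terms of \eqref{eq:coset} have $t$ in an
interval of length at most $2w$. On this interval $\max\{1-|t|/M,0\}$
varies by at most $2w/M$. Hence $\norm{Az}_\infty\le2w/M$. Since $Az$ has
at most $2M(2w+1)^2$ nonzero entries, $\norm{Az}^2\le C_h/N$ for a
constant $C_h$ depending only on $h$.

Define an image $u$ by $u_{tv}:=3$ for odd $t$ and $u_{tv}:=6$ for even
$t\ne0$, where $|t|<M$, and by $u:=0$ elsewhere. Consider $x:=\delta u$
and $x':=\delta(u+z)$. Both take values in $[0,7\delta]\subset[0,1]$. As
$z_0=1$ and $\norm z_\infty\le1$, all their jumps are at least $\delta$.
Every jump touches a pixel $tv$, so a window of side $r$ contains the
bases of at most $4(r+1)\le8r$ jumps. Thus $x,x'\in\Mc(8)$.

The pixel $0$ has a neighbor outside $\{tv\mid |t|<M\}$. The edge between
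them is a jump of $x'$ but not of $x$. On the other hand, the total
variation distance between the two laws of $y$ is at most
$\delta\norm{Az}/(2\sigma)$, which is less than $1/3$ for small $c$. No
estimator can then be correct with probability $2/3$ for both images.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:tv}}\label{app:tv}
Let $\phi(x):=\mu\min_v[\norm v_1+\frac12\norm{B(Dx-v)}^2]$. Both $\phi$
and $\frac12\norm\cdot^2-\phi$ are convex, the latter because
$\mu D^*B^*BD\preceq\Id$. Hence $\phi$ is differentiable and $\nabla\phi$
is nonexpansive \cite[Theorem~18.15]{BC}. Constant images minimize
$\phi$, so $\nabla\phi$ vanishes on them.

Put $e:=\tilde x-\xstar$. If $\tilde x\in(0,1)^\pix$, optimality gives
some $u\in\partial\norm\cdot_1(D\tilde x)$ with
\begin{align}\label{eq:kkt}
 \varepsilon=e+\mu D^*u-\nabla\phi(\tilde x).
\end{align}

\emph{Case 1: $\mu\ge\delta/2$.} Let
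$\xstar:=\frac141_\pix+\delta1_{\{0\}}$, and suppose that
$\norm e<\delta/4$. Then \eqref{eq:kkt} applies. The value $\tilde x_0$
exceeds its four neighbors, so $(D^*u)_0=4$. Moreover,
$\norm{\nabla\phi(\tilde x)}\le\norm{\tilde x-\frac141_\pix}<5\delta/4$.
Thus $\varepsilon_0>-\delta/4+2\delta-5\delta/4>0$. With probability
$1/2$ we have $\varepsilon_0\le0$, and then
$\norm e^2\ge\delta^2/16=\sigma^2\sqrt N/16$.

\emph{Case 2: $\mu<\delta/2$.} Let $\xstar:=\frac141_\pix+\delta1_R$,
where $R$ is a full row. Put $s:=\lceil16\sqrt N\rceil<N$, and choose
$m:=\lfloor N/s\rfloor\ge\sqrt N/34$ disjoint segments
$U_1,\dots,U_m\subset R$ of $s$ pixels each. If $\norm e\ge\delta/2$, the
claimed bound holds. Otherwise \eqref{eq:kkt} applies, and on the edges
between $R$ and its complement, $D\tilde x$ has the signs of $D\xstar$.
Hence $|(D^*u)(U_k)-2s|\le2$ for every $k$.

Let $\zeta:=\nabla\phi(\tilde x)-\nabla\phi(\xstar)$, so that
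$\norm\zeta\le\norm e$. Let $c_k:=2\mu s-\nabla\phi(\xstar)(U_k)$, which
is deterministic. Summing \eqref{eq:kkt} over $U_k$ gives
$|\varepsilon(U_k)-c_k|\le|(e-\zeta)(U_k)|+2\mu$. By the triangle and
Cauchy--Schwarz inequalities,
\[
 \Big(\sum_{k=1}^m|\varepsilon(U_k)-c_k|^2\Big)^{1/2}
 \le2\sqrt s\,\norm e+2\mu\sqrt m .
\]
The $\varepsilon(U_k)$ are independent $\mathcal N(0,\sigma^2s)$
variables. Shifting a centered Gaussian vector makes its norm
stochastically larger, and the median of $\chi_m^2$ exceeds $m/4$. So the
left-hand side is at least $\frac12\sigma\sqrt{sm}$ with probability at
least $1/2$. Since $2\mu<\delta\le\frac14\sigma\sqrt s$, on this event
$\norm e^2\ge\sigma^2m/64\ge\sigma^2\sqrt N/2200$. \hfill$\square$

\end{document}
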